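# Resonant Rates and Corners in the Sampling–Distortion Tradeoff for Indirect Source Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian signal is hidden from view, and $k$ sensors take noisy point samples of independently corrupted copies of it. Mohammadi, Fallah and Marvasti studied the best sampling times for this problem at low and at high rates. Between these regions two demands compete: the samples of each sensor should be uncorrelated, and the pooled samples should cover time evenly. We ask at which total rates both demands can be met, and what it costs to miss such a rate slightly.

We treat lowpass signals with a flat spectrum and sensors of equal, fixed signal-to-noise ratio, in the limit of long observation. Rates are measured in Nyquist units. We give a lower bound on the distortion and show that, between rates $1$ and $k$, it is attained only on a finite set of rational rates. This set does not depend on the noise levels. Its members between $1$ and $2$ are exactly the fractions with numerator at most $k$.

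Our main result describes the optimal distortion at a small distance $\varepsilon$ from a reduced fraction $q/r\in(1,2)$. Its excess over the bound has order $1$, $\varepsilon$, $\varepsilon/\log(1/\varepsilon)$ or $\varepsilon\exp(-\Theta(\sqrt{\log(1/\varepsilon)}))$, according as $\lfloor k/q\rfloor$ is $0$, $1$, $2$ or at least $3$. In particular, the tradeoff curve has a corner at $q/r$ when $q\le k<2q$, and the corner disappears when $k\ge 2q$. The results hold both for the remote signal and for the set of corrupted signals.

## 1 Introduction

When a lowpass signal is observed directly, sampling above the Nyquist rate is simple. Uniform sampling is optimal, and the distortion is a smooth function of the rate [2]. The situation changes when the signal is seen only through corrupted copies. A sensor that oversamples keeps measuring its own corruption, so the samples have to be shared among the sensors. We show that the quality of the best sharing depends on the arithmetic of the total rate.

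### A. System model

We use the model of [1]. Let $N=N_2-N_1+1$ with $N_1\ge1$, and let
$$S(t)=\sum_{\ell=N_1}^{N_2}\big[A_\ell\cos(2\pi\ell t/T)+B_\ell\sin(2\pi\ell t/T)\big],$$
with i.i.d. $\mathcal N(0,1)$ coefficients. The corrupted signals $S_1,\dots,S_k$, $k\ge2$, are obtained by adding independent $\mathcal N(0,\eta)$ variables to the coefficients.

Sensor $i$ samples $S_i$ at $m_i$ times $t_{ij}$, with independent Gaussian noise of variance $\nu N$. The power of $S$ is $N$, so $1/\nu$ is the signal-to-noise ratio. Both $\eta>0$ and $\nu>0$ are fixed.

Put $n=2N$ and choose the unit of time so that $T=n$. A *strategy* is a choice of the numbers $m_i$ and the times $t_{ij}$. Its *rate* is $R=m/n$, where $m=\sum_i m_i$. With hats denoting MMSE estimates, its two distortions are
$$\mathsf D_{\mathsf a}=\frac1T\int_0^T\mathbb E|\hat S-S|^2dt,\qquad \mathsf D_{\mathsf b}=\frac1T\int_0^T\sum_{i=1}^k\mathbb E|\hat S_i-S_i|^2dt .$$
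The *lowpass limit* is $N\to\infty$ with $N_1=o(N)$. In this limit the Nyquist rate is $1$, and we define the tradeoff curves
$$d_{\mathsf x}(R)=\lim\frac1N\min_{m=\lfloor Rn\rfloor}\mathsf D_{\mathsf x},\qquad \mathsf x\in\{\mathsf a,\mathsf b\}.\tag{1}$$
The minimum is over all strategies with $m$ samples in total.

| Notation | Description |
|---|---|
| $n=2N$ | Dimension and period of the signal |
| $R=m/n$ | Total sampling rate |
| $\eta,\ \nu$ | Corruption variance and normalized sampling noise |
| $\beta$ | $\eta/(\eta+\nu)$ |
| $d_{\mathsf x},\ d^*_{\mathsf x}$ | Tradeoff curve and its lower bound |
| $\mathcal R_k$ | Rates in $[1,k]$ at which the two agree |

### B. Related works

*Remote signal reconstruction:* The closest work is [1]. It gives lower bounds at all rates, and studies their tightness for $R\le1/2$ and when every sensor exceeds the Nyquist rate. In our normalization its bound for the remote signal is
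$$\frac{\mathsf D_{\mathsf a}}N\ge\max\Big\{1-\frac R{1+\eta+\nu},\ \Big(1+\frac R{\nu+\eta R/k}\Big)^{-1}\Big\}.\tag{2}$$
For a single signal, orthogonal samples and tight frames appear in [2] as the equality cases of two separate bounds. Here both conditions are needed at once. The works [3, 4] optimize filters placed before uniform samplers. We allow no filters and optimize the times.

*Sums of projections:* If point samples are replaced by arbitrary linear measurements of unit norm, our equality condition says that $RI$ is a sum of $k$ orthogonal projections. For $k\ge5$ this is possible at every rational $R$ in an interval [5]. The finiteness that we prove is therefore a property of point sampling.

*Point sets with a spectral gap:* A set of finite local complexity with a spectral gap is periodic; see [6] and [7, Theorem 5.1]. We use the idea behind that theorem, that a finite window determines the set, and make it uniform in the clock offsets of the sensors. We also use Hong's observation that small designs on the circle are regular polygons [8].

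### C. Our contributions

Our starting point is a lower bound that is strictly larger than (2) throughout $1<R<k$. In the lowpass limit we then prove two things.

**Resonant rates:** The bound is attained at only finitely many rates in $[1,k]$, which we call *resonant*. We list those in $(1,2)$ for every $k$, and all of them for $k\le4$.

**The cost of detuning:** A resonant rate $q/r\in(1,2)$ needs a team of $q$ sensors. The loss at nearby rates is governed by the number of complete teams available. One team, two teams, and three or more teams give three different laws. The lower bounds hold for all strategies, and explicit schedules match them (in the last case, up to the constant in the exponent).

We do not obtain a formula for the curves between resonances. For $k\ge5$ we do not list the resonant rates in $(2,k-2)$.

### D. Proof Techniques

A trace identity reduces the excess distortion to an energy of the sampling times. A strategy of small energy and rate near $q/r$ is locally close to a uniform grid. The offset of that grid is a point on a circle, and detuning forces it to wind around the circle.

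The winding of a circle-valued map is controlled by its squared $H^{1/2}$ seminorm (see [9]). Our energy contains only the part of this seminorm that comes from pairs of samples taken by the same sensor. The main tool is a winding inequality for such partial seminorms (Theorem 4).

### E. Notation and Organization

For a matrix of any size, $\operatorname{tr}=\frac1n\operatorname{Tr}$ and $\|X\|^2=\operatorname{tr}X^*X$. The operator norm is $\|\cdot\|_{\rm op}$. We write $\langle f\rangle$ for the mean of a periodic function, $\hat f(\xi)=\int f(x)e^{-2\pi\mathrm i\xi x}dx$, and $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$.

Positive constants $c,C$, and those implied by $\asymp$, may depend on $k,\eta,\nu$ and on the fraction or interval of rates under discussion. They never depend on $N_1$, $N$ or the strategy.

Section 2 states the results, Section 3 gives the matrix formulation, and Section 4 contains the proofs. Appendix A proves four lemmas on sampling sets, and Appendix B proves the winding inequality.

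## 2 Main Results

Define
$$d^*_{\mathsf a}(R)=\Big(1+\frac R{\eta+\nu}\Big)^{-1},\qquad d^*_{\mathsf b}(R)=\eta(k-\beta R)+\big(k-\beta(2-\beta)R\big)\,d^*_{\mathsf a}(R).$$
The *excess* of a strategy of rate $R$ is $\Delta_{\mathsf x}=\mathsf D_{\mathsf x}/N-d^*_{\mathsf x}(R)$.

**Theorem 1 (Lower bound).** *For every band and every strategy with $0<R\le k$,*
$$\Delta_{\mathsf a}\ge0\qquad\text{and}\qquad \Delta_{\mathsf b}\asymp\Delta_{\mathsf a}.$$
*The excesses vanish if and only if the sampling vectors of each sensor are orthogonal and the sampling vectors of all sensors together form a tight frame.*

The sampling vectors are defined in Section 3.1, and the proof is in Section 4.1.

**Theorem 2 (Resonant rates).** *The lowpass limits (1) exist and are Lipschitz in $R$. There is a finite set $\mathcal R_k\subset\mathbb Q\cap[1,k]$, depending only on $k$, such that for $R\in[1,k]$ and $\mathsf x\in\{\mathsf a,\mathsf b\}$,*
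$$d_{\mathsf x}(R)=d^*_{\mathsf x}(R)\iff R\in\mathcal R_k .$$
*Moreover:*

- *$\mathcal R_k$ contains $1,\dots,k$, and $\mathcal R_k\cup\{0\}$ is invariant under $R\mapsto k-R$;*
- *a reduced fraction $q/r\in(1,2)$ belongs to $\mathcal R_k$ if and only if $q\le k$.*

The proof is in Section 4.2.

**Remark 1.** The listed properties give
$$\mathcal R_2=\{1,2\},\qquad\mathcal R_3=\{1,\tfrac32,2,3\},\qquad\mathcal R_4=\{1,\tfrac43,\tfrac32,2,\tfrac52,\tfrac83,3,4\}.$$

**Theorem 3 (Cost of detuning).** *Let $q/r\in(1,2)$ be reduced, let $p=\lfloor k/q\rfloor$, and let $\mathsf x\in\{\mathsf a,\mathsf b\}$. For all sufficiently small $\varepsilon=|R-q/r|>0$, the lowpass curves satisfy*
$$d_{\mathsf x}(R)-d^*_{\mathsf x}(R)\asymp\begin{cases}1,&p=0,\\ \varepsilon,&p=1,\\ \varepsilon/\log(1/\varepsilon),&p=2,\end{cases}$$
*and, for $p\ge3$,*
$$\varepsilon\,e^{-C\sqrt{\log(1/\varepsilon)}}\le d_{\mathsf x}(R)-d^*_{\mathsf x}(R)\le\varepsilon\,e^{-c\sqrt{\log(1/\varepsilon)}} .$$

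**Proof:** By Theorem 1 it suffices to treat $\Gamma_k:=d_{\mathsf a}-d^*_{\mathsf a}$. The case $p=0$ and the upper bound for $p=1$ follow from Theorem 2. The remaining lower bounds are proved in Section 4.3, and the remaining upper bounds in Section 4.4. $\square$

Finiteness does not depend on the position of the band. The following is proved in Section 4.5.

**Corollary 1 (Arbitrary bands).** *Consider any sequence of bands $[N_1,N_2]$ and strategies whose rates lie in $[1,k]$ and tend to $R$. If $\Delta_{\mathsf a}\to0$ or $\Delta_{\mathsf b}\to0$, then $2R\in\mathcal R_{3k}$.*

*Discussion 1:* Take $R=3/2$. Two sensors cannot attain the bound. With three, four or five sensors the bound is attained and the curve has a corner. With six, seven or eight sensors the curve is differentiable there, by a logarithmic margin. From nine sensors on, the last law of Theorem 3 applies. No fixed number of sensors gives an excess $O(\varepsilon^{1+\alpha})$ with $\alpha>0$.

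*Discussion 2:* Suppose that samples have a price $\kappa$, and that we minimize $d_{\mathsf a}(R)+\kappa R$ over $[1,k]$. Let $q/r\in(1,2)$ be reduced, with $k/2<q\le k$. By Theorem 3 and the strict convexity of $d^*_{\mathsf a}$, the curve $d_{\mathsf a}$ lies at least $c|R-q/r|$ above the tangent to $d^*_{\mathsf a}$ at $q/r$. Hence the optimal rate is exactly $q/r$ for a whole interval of prices.

## 3 Problem Formulation

### 3.1 The two distortions in matrix form

The *sampling vector* at time $t$ is the unit vector
$$u(t)=N^{-1/2}\big(\cos(2\pi\ell t/n),\ \sin(2\pi\ell t/n)\big)_{N_1\le\ell\le N_2}.$$
Let $G_i$ be the Gram matrix of the vectors of sensor $i$. Let $F_i=\sum_ju(t_{ij})u(t_{ij})^*$ and $F=\sum_iF_i$. The matrices $G_i$ and $F_i$ have the same nonzero eigenvalues. Put
$$\gamma=\nu/\eta,\quad g(x)=\frac x{x+\gamma},\quad E_i=g(F_i),\quad E=\sum_iE_i,\quad J=I+E/\eta .$$

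Let $\mathbf X$ and $\mathbf X_i$ be the coefficient vectors of $S$ and $S_i$. Given the samples, $\mathbf X$ has precision matrix $I+\sum_iF_i(\eta F_i+\nu I)^{-1}=J$. Given the samples and $\mathbf X$, the vector $\mathbf X_i$ has covariance $\eta(I-E_i)$, and its mean is $(I-E_i)\mathbf X$ plus a function of the samples. Parseval's identity and the law of total variance give
$$\frac{\mathsf D_{\mathsf a}}N=\operatorname{tr}J^{-1},\qquad\frac{\mathsf D_{\mathsf b}}N=\eta(k-\operatorname{tr}E)+\operatorname{tr}\Big[J^{-1}\sum_i(I-E_i)^2\Big].\tag{3}$$
The *energy* of a strategy is
$$\mathcal E=\mathcal E_1+\mathcal E_2,\qquad\mathcal E_1=\sum_i\|G_i-I\|^2,\qquad\mathcal E_2=\|F-RI\|^2 .$$

### 3.2 The flat model

After a unitary change of basis, $u(t)=n^{-1/2}(e^{2\pi\mathrm i\ell t/n})_{N_1\le|\ell|\le N_2}$. In the *flat model*, $n$ is any positive integer and $\ell$ runs instead over $n$ consecutive integers. The choice of these integers does not affect $F_i$. Distortions and excesses are defined by the right sides of (3).

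We extend the times of sensor $i$ to an $n$-periodic multiset $\Lambda_i\subset\mathbb R$. The sum of the counting measures of the $\Lambda_i$ is denoted by $\mu$. All rates below are at most twice the number of sensors.

### 3.3 Some helpful facts

Fact (i) holds in both models. The others concern the flat model.

**(i)** The quantities (3) are normalized traces of diagonal blocks of the joint posterior covariance $(C_0^{-1}+0\oplus\bigoplus_iF_i/\nu)^{-1}$. This matrix is bounded by the prior covariance $C_0$, and $\|C_0\|_{\rm op}\le k+1+\eta$. Hence changing the $F_i$ by total rank $\rho$ changes (3) by at most $C\rho/n$. Multiplying all $F_i$ by $1-\epsilon\in[\frac12,1]$ changes (3) by at most $C\epsilon$. In particular, adding or deleting one sample changes $\Delta_{\mathsf a}$ by at most $C/n$.

**(ii)** Regarding an $n$-periodic strategy as $Ln$-periodic replaces $F_i$ by $F_i\otimes I_L$. This leaves (3) unchanged.

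**(iii)** Since $|u(t)^*u(t')|^2=\sum_{l\in\mathbb Z}\operatorname{sinc}^2(t-t'+ln)$,
$$\mathcal E_1=\frac1n\sum_i\ \sum_{t\in\Lambda_i\cap[0,n)}\ \sum_{t'\in\Lambda_i\setminus\{t\}}\operatorname{sinc}^2(t-t'),$$
where repeated samples count as distinct elements.

**(iv)** Let $\hat\mu_\ell=\frac1n\int_{[0,n)}e^{-2\pi\mathrm i\ell t/n}d\mu(t)$. These are the entries of the Toeplitz matrix $F$. For Schwartz $f$ we have
$$\mathcal E_2=\sum_{0<|\ell|<n}\Big(1-\frac{|\ell|}n\Big)|\hat\mu_\ell|^2,\qquad\big\langle|\mu*f-R\hat f(0)|^2\big\rangle=\sum_{\ell\ne0}|\hat f(\ell/n)|^2|\hat\mu_\ell|^2 .$$
The second quantity is at most $C_f\mathcal E_2$ if $\hat f$ vanishes outside $(-1,1)$. It is at least $\mathcal E_2$ if $\hat f=1$ on $[-1,1]$.

**(v)** The large sieve inequality [10] states that $\sum_j|\sum_{\ell=1}^ny_\ell e^{2\pi\mathrm i\ell x_j}|^2\le(n+1/\epsilon)\sum_\ell|y_\ell|^2$ when the $x_j$ are $\epsilon$-separated modulo $1$. Thus $\|F_i\|_{\rm op}\le3$ if $\Lambda_i$ is $\frac12$-separated.

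## 4 Proofs

### 4.1 Proof of Theorem 1

This subsection applies to both models. Let $\lambda=1+\beta R/\eta=1/d^*_{\mathsf a}(R)$, and put
$$K=J^{-1}-\lambda^{-1}I,\qquad\delta=\beta R-\operatorname{tr}E,\qquad w=\operatorname{tr}K^2J\ge0 .$$
Write $\sum_x$ for a sum over the $m$ eigenvalues of $G_1,\dots,G_k$. Their mean is $1$, so
$$\delta=\frac1n\sum_x\tilde g(x),\qquad\tilde g(x):=\beta+g'(1)(x-1)-g(x)=\frac{\gamma(x-1)^2}{(1+\gamma)^2(x+\gamma)} .\tag{4}$$
The identity $1/y-1/\lambda=(\lambda-y)/\lambda^2+y(1/y-1/\lambda)^2$, applied to $J$, gives
$$\Delta_{\mathsf a}=\frac\delta{\eta\lambda^2}+w .\tag{5}$$
Hence $\Delta_{\mathsf a}\ge0$. We have $\delta=0$ exactly when all $G_i=I$. In that case $E=\beta F$, and $w=0$ exactly when $F=RI$.

For $\mathsf D_{\mathsf b}$, let $H=\sum_iE_i(E_i-\beta I)$. Then $\sum_i(I-E_i)^2=kI-(2-\beta)E+H$. Substituting this and $E=\eta(J-I)$ in (3) gives
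$$\Delta_{\mathsf b}=\eta\delta+\big(k+(2-\beta)\eta\big)\Delta_{\mathsf a}+\lambda^{-1}\operatorname{tr}H+\operatorname{tr}KH .$$
Let $v=\frac1n\sum_x(g(x)-\beta)^2$. Since $\tilde g(x)=(g(x)-\beta)^2(x+\gamma)/\gamma$, we have $0\le v\le\delta$. Also $\operatorname{tr}H=v-\beta\delta$. By Cauchy–Schwarz and $\sum_iE_i^2\le E\le\eta J$,
$$|\operatorname{tr}KH|\le\Big(\operatorname{tr}K^2\sum_iE_i^2\Big)^{1/2}v^{1/2}\le\sqrt{\eta w\delta}\le\frac{w+\eta\delta}2 .$$
Finally, $R\le k$ implies $k+(2-\beta)\eta\ge\beta\eta+\beta^2R=\beta\eta\lambda$. So the term $-\beta\delta/\lambda$ is absorbed by the contribution of $\delta$ through (5), and
$$\tfrac12\eta\delta+(k-\tfrac12)w\le\Delta_{\mathsf b}\le C(\delta+w).$$
With (5), this proves the theorem. $\square$

We record two consequences. The first is
$$\Delta_{\mathsf a}\le C\mathcal E\ \text{ always},\qquad\mathcal E\le C\Delta_{\mathsf a}\ \text{ if all }\|F_i\|_{\rm op}\le9 .\tag{6}$$
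Indeed, (4) gives $\delta\le C\mathcal E_1$, and also $\mathcal E_1\le C\delta$ under the norm bound. Since $I\le J\le(1+k/\eta)I$, we have $w\asymp\|J-\lambda I\|^2$. Since $|g(x)-\beta x|\le|x-1|$, we have $\|\eta(J-\lambda I)-\beta(F-RI)\|\le\sqrt{k\mathcal E_1}$. These estimates and (5) give (6).

For the second, call two samples of one sensor a *crowded pair* if $|u(t)^*u(t')|\ge1/\pi$. Then
$$\text{every family of disjoint crowded pairs has at most }Cn\Delta_{\mathsf a}\text{ members.}\tag{7}$$
To see this, keep only the diagonal of $G_i$ and the $2\times2$ blocks of the pairs. This does not increase $\operatorname{Tr}\tilde g(G_i)$, because $\tilde g$ is convex. Each pair then contributes at least $\tilde g(1+1/\pi)$ to $n\delta$.

### 4.2 Proof of Theorem 2

**Part (i): the limit.** Compare the original model with the flat model on $-N<\ell\le N$. They share all but at most $2N_1$ frequencies, so their matrices $F_i$ differ by rank at most $4N_1$. By Fact (i), the distortions (3) differ by $O(N_1/N)$. We may therefore work in the flat model.

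Let $d(n,m)$ be the minimum of either distortion there. Fact (i) gives $|d(n,m+1)-d(n,m)|\le C/n$. Rescaling all times by $(n+1)/n$ gives matrices that differ from $\frac n{n+1}F_i\oplus0$ by rank at most $2$. Hence $|d(n+1,m)-d(n,m)|\le C/n$. Fact (ii) gives $d(Ln,Lm)\le d(n,m)$. Taking $L=\lfloor n'/n\rfloor$ for $n'\ge n$, we obtain
$$d(n',m')\le d(n,m)+C\Big|\frac{m'}{n'}-\frac mn\Big|+C\frac n{n'} .$$
Let $n'\to\infty$ and then $n\to\infty$. It follows that the limit exists and is Lipschitz. Letting only $n'\to\infty$ shows that every flat strategy of rate $R$ satisfies
$$\Gamma_k(R)\le\Delta_{\mathsf a}\le C\mathcal E .\tag{8}$$

**Part (ii): the resonant set.** Let $\mathcal R_k$ be the set of positive rates of *perfect configurations*, as defined in Appendix A. By Lemma 2 it is a finite subset of $\mathbb Q\cap[1,k]$. By Lemma 2 and (8), $\Gamma_k$ vanishes on it.

Conversely, let $R\in[1,k]$ and $\Gamma_k(R)=0$. Lemma 1 gives regular strategies with rates tending to $R$ and $\mathcal E\to0$. By (13) we can choose $L\to\infty$ slowly, and a sample $t_j$ in each strategy, so that $\mathcal E(t_j,L)\to0$. Lemma 3 gives $R\in\mathcal R_k$. Theorem 1 transfers the equivalence to $d_{\mathsf b}$.

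By Poisson summation, a full coset of $\mathbb Z$ contributes the constant $1$ to $\mu*\psi$. This gives the integer rates. Replacing each $\Lambda_i$ by its complement in its coset gives the symmetry.

By Lemma 2, a perfect configuration of rate $q/r\in(1,2)$ is a translate of $\frac rq\mathbb Z$. This set is a union of $q$ distinct cosets of $\mathbb Z$, so $q\le k$. Conversely, if $q\le k$, assigning these cosets to $q$ different sensors gives a perfect configuration. $\square$

### 4.3 Proof of the lower bounds in Theorem 3

Let $p\ge1$. By (1) and continuity, it suffices to bound $\Delta_{\mathsf a}$ for each flat strategy whose rate is at distance $\varepsilon$ from $q/r$. We may assume that $\Delta_{\mathsf a}\le c\varepsilon$ for a small $c$. Lemma 1 replaces the strategy by a regular one with $\mathcal E\le C\Delta_{\mathsf a}$ and with rate $R$ satisfying $\varepsilon/2\le|R-q/r|\le2\varepsilon$. Put $\mathcal E'=\mathcal E+\varepsilon^2$.

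Let $t_j$, $j\in\mathbb Z$, be the pooled times in increasing order. Put $\theta_j=t_j-jr/q$. Let $\varphi$ be the piecewise linear function with $\varphi(j)=2\pi q\theta_j$, and let $z=e^{\mathrm i\varphi}$. Then $z(j)=e^{2\pi\mathrm iqt_j}$, and $z$ has period $m$. Since $\theta_{j+1}-\theta_j=s_j+1/R-r/q$ in the notation of Lemma 4, that lemma gives
$$|\langle\varphi'\rangle|=2\pi q\,|1/R-r/q|\asymp\varepsilon,\qquad\langle\varphi'^2\rangle\le C\mathcal E' .\tag{9}$$

The *block* of a real number $x$ is the set of indices $\lfloor x\rfloor,\dots,\lfloor x\rfloor+q-1$. Call $x$ *bad* if some sensor occurs twice in its block. Write $x\sim y$ if one of $x,y$ is bad, or if some sensor occurs in both blocks. As $(p+1)q>k$, among any $p+1$ numbers two are related. We claim that
$$\int_1^\infty\big\langle\mathbf 1_{x\sim x+h}\,|z(x+h)-z(x)|^2\big\rangle\frac{dh}{h^2}\le C\mathcal E' .\tag{10}$$

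*Bad points.* Suppose that $j,j'$ belong to one sensor and $0<j'-j<q$. The number $(j'-j)r/q$ is at distance at least $1/q$ from $\mathbb Z$, and $t_{j'}-t_j\le C$. So either $|\theta_{j'}-\theta_j|\ge1/(2q)$ or $\operatorname{sinc}^2(t_{j'}-t_j)\ge c$. By (9) and Fact (iii), the bad points have density at most $C\mathcal E'$. They contribute at most $C\mathcal E'$ to (10).

*Shared sensors.* Let $y=x+h$ with $h\ge1$. Suppose that one sensor owns the index $j$ in the block of $x$ and the index $j'$ in the block of $y$. We have
$$|z(x)-z(j)|^2\le C\int_{x-1}^{x+q}\varphi'^2,$$
and likewise for $y$ and $j'$. By (9), these terms contribute at most $C\mathcal E'$. The remaining term vanishes if $j=j'$. Otherwise we use $|t_j-t_{j'}|\le Ch$ to get
$$\frac{|z(j)-z(j')|^2}{h^2}\le\frac{4q^2\sin^2\pi(t_j-t_{j'})}{h^2}\le C\operatorname{sinc}^2(t_j-t_{j'}).$$
Each pair $(j,j')$ arises from a set of $(x,y)$ of area at most $q^2$. Fact (iii) now gives (10).

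By (9) and (10), the functional of Theorem 4 satisfies $\mathcal H\le C(\Delta_{\mathsf a}+\varepsilon^2)$, with $\omega\asymp\varepsilon$. The term $\varepsilon^2$ is negligible compared with each bound in Theorem 4. The three lower bounds follow. $\square$

### 4.4 Proof of the upper bounds in Theorem 3

Form $p$ teams of $q$ sensors. A *schedule* of length $L$ assigns to each $l\in\mathbb Z$ a team $\chi_l$ and an offset $\theta_l$, such that
$$\chi_{l+L}=\chi_l,\qquad\theta_{l+L}=\theta_l+1,\qquad|\theta_{l+1}-\theta_l|\le\tfrac14 .$$
Its cost is $\mathcal C=\mathcal C_1+\mathcal C_2$, where
$$\mathcal C_1=\sum_{l=1}^L\ \sum_{l'\ne l:\ \chi_{l'}=\chi_l}\frac{\sin^2\pi(\theta_l-\theta_{l'})}{(l-l')^2},\qquad\mathcal C_2=\sum_{l=1}^L(\theta_{l+1}-\theta_l)^2 .$$

Fix a sign. For $0\le i<q$, let member $i$ of team $\chi_l$ sample at time $rl+ir/q\pm\theta_l$. This is a regular flat strategy with $n=rL\pm1$ and $m=qL$.

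Two samples of one sensor differ by $r(l-l')\pm(\theta_l-\theta_{l'})$. This is at least $|l-l'|$ in absolute value, because $r\ge2$. Thus $n\mathcal E_1\le q\,\mathcal C_1$. The gaps between pooled samples are $r/q$ and $r/q\pm(\theta_{l+1}-\theta_l)$, and their mean is $1/R$. Hence $\sum_{j=1}^ms_j^2\le\mathcal C_2$, and Lemma 4 gives $n\mathcal E_2\le C\,\mathcal C_2$. By (8), for large $L$,
$$\Gamma_k\Big(\frac{qL}{rL\pm1}\Big)\le\frac{C\,\mathcal C}L .\tag{11}$$
Every rate at distance $\varepsilon$ from $q/r$ is within $C\varepsilon^2$ of such a rate, with $L\asymp1/\varepsilon$. Since $\Gamma_k$ is Lipschitz, it remains to find, for every large $L$, schedules with
$$\mathcal C\le\frac C{\log L}\ \text{ for two teams},\qquad\mathcal C\le Ce^{-c\sqrt{\log L}}\ \text{ for three teams}.\tag{12}$$

**Part (i): two teams.** The teams alternate, and their offsets approach each other on a logarithmic scale near each handover.

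Choose half-integers $x_i$ with $x_{i+2}=x_i+L$ and $x_{i+1}-x_i\ge L/3$. Let
$$\zeta(x)=\Big(1-\frac{\log(1+|x|)}{\log(L/8)}\Big)_+ .$$
For $x_i<l<x_{i+1}$, use team $i\bmod2$ and the offset
$$\theta_l=\frac i2-\frac14\zeta(l-x_i)+\frac14\zeta(l-x_{i+1}).$$
The increment of $\theta$ across $x_i$ is $\frac12(1-\zeta(\frac12))=O(1/\log L)$. At distance $y\ge1$ from the nearest $x_i$ it is $O(1/(y\log L))$. So $\mathcal C_2=O(1/\log^2L)$.

On a fixed team, $\theta_l$ is congruent modulo $1$ to a constant plus $\frac14\sum_i\pm\zeta(l-x_i)$. The signs do not depend on $l$, and the summands have disjoint supports. Using $|x-y|\ge\big||x|-|y|\big|$, we get
$$\mathcal C_1\le C\sum_{x\ne y\in\mathbb Z+\frac12}\frac{(\zeta(x)-\zeta(y))^2}{(x-y)^2}\le\frac C{\log^2L}\sum_{u=1}^L\sum_{v>u}\frac{\log^2(v/u)}{(v-u)^2}\le\frac C{\log^2L}\sum_{u=1}^L\frac1u .$$
This is the first bound in (12).

**Part (ii): three teams.** At every handover, the idle team takes a short turn at the intermediate offset. We repeat this recursively.

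Let $M$ be the largest integer with $3\cdot4^{M^2}\le L$, and put $\rho=4^M$. A *turn* is a run of consecutive $l$ with constant team and offset. Start with turns of level $0$ indexed by $i\in\mathbb Z$, where turn $i$ has team $i\bmod2$ and offset $i/2$.

At stage $j=1,\dots,M$, insert a turn of level $j$ between every two neighbouring turns. Give it length $\rho^{M-j}$, the mean of their offsets, and the team that neither of them uses. Neighbouring turns always have different teams, so this is well defined.

Stage $j$ inserts $2^j$ turns per period. The total inserted length is $\sum_j2^j\rho^{M-j}\le\rho^M$. We can therefore give the two turns of level $0$ lengths at least $\rho^M$, so that the period is exactly $L$.

There are $2^{M+1}$ handovers per period, each with increment $2^{-M-1}$. Thus $\mathcal C_2=2^{-M-1}$.

Pairs inside one turn contribute nothing to $\mathcal C_1$, and neither do pairs from two turns of level $0$. Take a turn of level $j\ge1$ and another turn of the same team with level at most $j$. They were not neighbours after stage $j$. So they are separated by a turn of level less than $j$, which has length at least $\rho^{M-j+1}$. For a fixed first turn, all such pairs contribute at most
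$$C\rho^{M-j}\sum_{y>\rho^{M-j+1}}y^{-2}\le C/\rho .$$
Summing over the turns in a period gives $\mathcal C_1\le C2^M/\rho=C2^{-M}$. As $M\asymp\sqrt{\log L}$, this is the second bound in (12). $\square$

### 4.5 Proof of Corollary 1

By Theorem 1, $\Delta_{\mathsf a}\to0$. Write $u(t)=(v(t),\overline{v(t)})/\sqrt2$, where $v(t)=N^{-1/2}(e^{2\pi\mathrm i\ell t/n})_{N_1\le\ell\le N_2}$. This is a sampling vector of the flat model of dimension $N$, at time $t/2$. With $\alpha(t)=\pi(N_1+N_2)t/n$,
$$|u(t)^*u(t')|=|\cos(\alpha(t)-\alpha(t'))|\;|v(t)^*v(t')| .$$
Split the samples of each sensor into three classes, according to the third of $[0,\pi)$ that contains $\alpha(t)\bmod\pi$. Within a class, the cosine factor is at least $\frac12$.

Two samples of one class whose half-times are closer than $\frac12$ modulo $N$ form a crowded pair. Delete a maximal disjoint family of such pairs. By (7) and Fact (i), the rate and the excess change by $O(\Delta_{\mathsf a})$. Fact (v), applied to each class, now gives $\|F_i\|_{\rm op}\le9$. So $\mathcal E\to0$ by (6).

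Regard the classes as $3k$ sensors in the flat model of dimension $N$. If $R'$ is the rate after the deletion, this new strategy has rate $2R'$. Its Gram entries are at most twice the old ones in modulus, and $\sum vv^*-2R'I$ is twice a principal block of $F-R'I$. Its energy is therefore at most $8\mathcal E$. By (8) and continuity, $\Gamma_{3k}(2R)=0$, and Theorem 2 applies. $\square$

## Appendix A. Lemmas

We work in the flat model. Fix a real even Schwartz function $\psi$ such that $\hat\psi(0)=1$, $\hat\psi>0$ on $(-1,1)$, and $\hat\psi=0$ elsewhere.

Fix $b\ge4$, depending only on $k$, with the following property. If all $\Lambda_i$ are $\frac12$-separated, then $|\mu*\psi|\le\frac14$ at every point at distance at least $b/4$ from all samples.

**Definition 1.** A strategy is *regular* if each $\Lambda_i$ is $\frac12$-separated and consecutive pooled samples are at most $b$ apart.

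We list the pooled samples in increasing order as $t_j$, with $t_{j+m}=t_j+n$, breaking ties periodically. For a regular strategy, $\frac12\lfloor|l|/k\rfloor\le|t_{j+l}-t_j|\le b|l|$.

**Lemma 1.** *Let $1\le R\le k$ and let $\Delta_{\mathsf a}$ be sufficiently small. By deleting and adding at most $Cn\Delta_{\mathsf a}$ samples, one obtains a regular strategy with energy at most $C\Delta_{\mathsf a}$.*

**Proof:** Two samples of one sensor at cyclic distance less than $\frac12$ have $|u(t)^*u(t')|\ge2/\pi$. Delete a maximal disjoint family of such pairs. By (7), at most $Cn\Delta_{\mathsf a}$ samples are lost. By Facts (i), (v) and (6), the result has energy at most $C\Delta_{\mathsf a}$, and its rate $R'$ is at least $\frac12$.

On half of every gap longer than $b$ we have $|\mu*\psi-R'|\ge\frac14$. By Fact (iv), these gaps have total length at most $Cn\Delta_{\mathsf a}$ per period. Cut them into pieces with lengths in $[1,2]$, and give the new points to sensor $1$. Facts (i), (v) and (6) again bound the energy. $\square$

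**Definition 2.** A *perfect configuration of rate $R$* consists of sets $\Lambda_i\subset\tau_i+\mathbb Z$, $1\le i\le k$, whose total counting measure satisfies $\mu*\psi\equiv R$. No periodicity is assumed.

**Lemma 2.** *The rates of perfect configurations are rational, with denominators bounded in terms of $k$. If $R>0$, then $\mu$ is also the counting measure of a flat strategy with $\mathcal E=0$, and $1\le R\le k$. If $1\le R<2$, then $\mu$ is the counting measure of a translate of $R^{-1}\mathbb Z$.*

**Proof:** Let $\mathcal B$ be the space of $f$ with $\hat f\in C_c^\infty(-1,1)$. Each such $f$ is the convolution of $\psi$ with a Schwartz function. So a perfect configuration satisfies $\int f\,d\mu=R\int f$. Averaging $\mu*\psi$ over long intervals shows that it has density $R$.

Fix $\tau^*\in[0,1]^k$, and list the set $\bigcup_i(\tau_i^*+\mathbb Z)$ in increasing order as $y_l$. There is $\kappa\le k$ with $y_{l+\kappa}=y_l+1$.

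For each $j$, the sequences $(f(y_l))_{l\ge j}$, $f\in\mathcal B$, are dense in $\ell^1$. Otherwise, by Hahn–Banach, some nonzero measure with bounded masses at these points annihilates $\mathcal B$. That measure is supported on a half-line, so its Fourier transform is the boundary value of a function analytic in a half-plane. The transform vanishes on $(-1,1)$, hence identically, a contradiction.

We can therefore choose $f_j\in\mathcal B$, with $f_{j+\kappa}=f_j(\cdot-1)$, and then an integer $L$, such that for all $j$
$$\sum_{l\ge j}|f_j(y_l)-\mathbf 1_{l=j}|<\frac1{8k},\qquad\sum_{l<j-L}|f_j(y_l)|<\frac1{8k}.$$
Take a perfect configuration with offsets $\tau$ near $\tau^*$. Move each $\Lambda_i$ by $\tau_i^*-\tau_i$, and let $n_l\in\{0,\dots,k\}$ be the number of points that land on $y_l$. For $\tau$ in a fixed neighbourhood of $\tau^*$, the move changes every $\int f_j\,d\mu$ by less than $\frac18$. Thus
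$$\Big|n_j+\sum_{l=j-L}^{j-1}n_lf_j(y_l)-R\int f_j\Big|<\frac38 .$$
For given $R$, the integer $n_j$ is determined by $j\bmod\kappa$ and its $L$ predecessors.

The windows of length $L$ ending at multiples of $\kappa$ therefore form a two-sided orbit of a map on at most $(k+1)^L$ states. Such an orbit has a period $P\le(k+1)^L$. Since the density is $R$, we get $PR\in\mathbb Z$. Finitely many of the neighbourhoods cover $[0,1]^k$, which bounds the denominators.

Taking $\tau^*=\tau$ shows that $\mu$ itself has an integer period $n$. Restrict the $\Lambda_i$ to $[0,n)$. By Facts (iii) and (iv), the resulting strategy has $\mathcal E=0$. Since $F=RI$ has rank at most $m$, a positive rate is at least $1$. Clearly $R\le k$.

Finally let $n\le m<2n$; we follow [8]. The power sums of the $m$ numbers $e^{2\pi\mathrm it_j/n}$ vanish in degrees $1,\dots,n-1$. By Newton's identities, so do their elementary symmetric functions $\sigma_1,\dots,\sigma_{n-1}$. The numbers have modulus one, so $\sigma_{m-l}=\sigma_m\overline{\sigma_l}$. Hence $\sigma_1=\dots=\sigma_{m-1}=0$, and the numbers form a regular $m$-gon. $\square$

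For a regular strategy and $L\ge1$, define the local energy
$$\mathcal E(t,L)=\int_{t-L}^{t+L}(\mu*\psi-R)^2+\sum_i\ \sum_{x\ne y\in\Lambda_i\cap[t-L,t+L]}\operatorname{sinc}^2(x-y).$$
Every point lies within distance $L$ of at most $CL$ samples. Facts (iii) and (iv) therefore give
$$\frac1n\sum_{j=1}^m\mathcal E(t_j,L)\le CL\,\mathcal E .\tag{13}$$

**Lemma 3.** *Take a sequence of regular strategies with rates tending to $R$, and points $t$ and lengths $L\to\infty$ with $\mathcal E(t,L)\to0$. After translating $t$ to $0$, a subsequence converges locally to a perfect configuration of rate $R$.*

**Proof:** By separation, along a subsequence each $\Lambda_i$ converges locally, together with its counting measure. Then $\mu*\psi$ converges pointwise and boundedly, so the limit satisfies $\mu*\psi\equiv R$. Distinct points $x,y$ of one limit set have $\operatorname{sinc}(x-y)=0$, so $x-y\in\mathbb Z$. $\square$

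**Lemma 4.** *Let $\mathcal I\subset(1,2)$ be a compact interval. For regular strategies with $R\in\mathcal I$, put $s_j=t_{j+1}-t_j-1/R$. Then*
$$c\,\mathcal E_2\le\frac1n\sum_{j=1}^ms_j^2\le C\,\mathcal E .$$

**Proof:** For an $m$-periodic sequence write $\|x\|_a^a=\frac1n\sum_{j=1}^m|x_j|^a$. Put $s_{j,l}=t_{j+l}-t_j-l/R$. By Minkowski's inequality, $\|s_{\cdot,l}\|_a\le|l|\,\|s\|_a$. Every point between $l/R$ and $t_{j+l}-t_j$ has absolute value at least $c|l|-1$. This justifies the decay factors below.

*The left inequality.* Choose a Schwartz function $f$ such that $\hat f=1$ on $[-1,1]$ and $\hat f(\xi)=0$ for $|\xi|\ge\min\mathcal I$. Poisson summation gives $\sum_lf(y-l/R)=R$ for all $y$. For $x\in[t_j,t_{j+1})$ it follows that
$$|\mu*f(x)-R|\le\sum_l|f(x-t_{j+l})-f(x-t_j-l/R)|\le C\sum_l(1+|l|)^{-3}|s_{j,l}| .$$
Fact (iv) and Minkowski's inequality give $\mathcal E_2\le C\|s\|_2^2$.

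*Large deviations of the gaps.* For every $\kappa>0$ there is $L$ such that $|s_j|>\kappa$ implies $\mathcal E(t_j,L)\ge1/L$. Otherwise, Lemmas 3 and 2 give counterexamples whose counting measures converge to that of $R^{-1}\mathbb Z$, where $R\in\mathcal I$ is their limiting rate. This forces $s_j\to0$, a contradiction.

By (13), at most $C_\kappa n\mathcal E$ indices per period have $|s_j|>\kappa$. As $|s_j|\le b$,
$$\|s\|_4^4\le\kappa^2\|s\|_2^2+C_\kappa\mathcal E .\tag{14}$$

*Small deviations of the gaps.* Choose $\frac12<\rho<1/\max\mathcal I$. Let $f_0$ be a real Schwartz function with spectrum in $[-\rho,\rho]$ and $f_0(l)=\mathbf 1_{l=0}$ on $\mathbb Z$. For example, multiply sinc by a Schwartz function of narrow spectrum that equals $1$ at $0$. Put
$$f(x)=-\frac1R\int_{Rx-1}^{Rx}f_0,\qquad\Phi(x)=\sum_lf(t_l-x)-R\int f .$$
Then $f\in\mathcal B$, $f'(l/R)=\mathbf 1_{l=1}-\mathbf 1_{l=0}$, and $\sum_lf(l/R)=R\int f$. Taylor's formula gives, uniformly for $R\in\mathcal I$,
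$$\Phi(t_j)=\sum_l\big[f(l/R+s_{j,l})-f(l/R)\big]=s_j+O\Big(\sum_l(1+|l|)^{-4}s_{j,l}^2\Big).$$
We have $\Phi(t_j)^2\le C\int_{t_j}^{t_j+1}(\Phi^2+\Phi'^2)$, and these intervals have bounded overlap. By Fact (iv), $\frac1n\sum_{j=1}^m\Phi(t_j)^2\le C\mathcal E_2$. Therefore
$$\|s\|_2\le C\sqrt{\mathcal E}+C\|s\|_4^2 .$$
Insert (14) and choose $\kappa$ with $C\kappa\le\frac12$. $\square$

## Appendix B. A winding inequality for partial seminorms

**Theorem 4.** *Let $\varphi:\mathbb R\to\mathbb R$ be Lipschitz, and let $z=e^{\mathrm i\varphi}$ be periodic. Let $\sim$ be a measurable symmetric relation on $\mathbb R$, invariant under translation of both arguments by that period. Suppose that among any $p+1$ distinct numbers two are related. Put $\omega=|\langle\varphi'\rangle|$ and*
$$\mathcal H=\langle\varphi'^2\rangle+\int_1^\infty\big\langle\mathbf 1_{x\sim x+h}\,|z(x+h)-z(x)|^2\big\rangle\frac{dh}{h^2}.$$
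*If $0<\omega\le\frac1{10}$, then, with constants depending only on $p$,*
$$\mathcal H\ge\begin{cases}c\,\omega,&p=1,\\ c\,\omega/\log(1/\omega),&p=2,\\ \omega\,e^{-C\sqrt{\log(1/\omega)}},&p\ge3.\end{cases}$$

The case $p=1$ is a form of the classical $H^{1/2}$ bound on the degree [9].

**Proof:** Define
$$Y(h)=\frac{\langle|z(x+h)-z(x)|^2\rangle}h,\qquad W(h)=\frac{\langle\sin(\varphi(x+h)-\varphi(x))\rangle}h .$$
Define $V(h)$ like $Y(h)$, with the factor $\mathbf 1_{x\sim x+h}$ inserted. Then $\int_1^\infty V(h)\,dh/h\le\mathcal H$ and $|W(h)|\le1/h$. For $1\le h\le2$, Cauchy–Schwarz and $|\sin y-y|\le y^2$ give
$$Y(h)\le2\mathcal H,\qquad|W(h)-\langle\varphi'\rangle|\le2\mathcal H .$$

Fix an integer $B\ge2$. Put $h_j=h_0B^j$ and $v_j=\sum_{l=1}^BV(lh_j)$. For each $l$, the intervals $[lB^j,2lB^j)$ are disjoint. Averaging over $h_0\in[1,2]$ with weight $dh_0/h_0$, we find $h_0$ such that
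$$\sum_{j\ge0}v_j\le2B\mathcal H .\tag{15}$$
Let $M=\lceil\log_B(2/\omega)\rceil$. Then $|W(h_M)|\le\omega/2$, so
$$\frac\omega2\le2\mathcal H+\sum_{j<M}|W(h_{j+1})-W(h_j)| .\tag{16}$$
We bound the summands using the identity
$$|\sin\alpha+\sin\alpha'-\sin(\alpha+\alpha')|=\tfrac12\,|e^{\mathrm i\alpha}-1|\,|e^{\mathrm i\alpha'}-1|\,|e^{\mathrm i(\alpha+\alpha')}-1| .\tag{17}$$

**Part (i): $p\le2$.** Take $B=2$ and $h=h_j$. Let
$$a_1=|z(x+h)-z(x)|,\quad a_2=|z(x+2h)-z(x+h)|,\quad a_3=|z(x+2h)-z(x)|,$$
and let $a$ be their minimum. Two of the three arguments are related, so $\langle a^2\rangle\le2hv_j$. Since each $a_i\le2$, we have $a_1a_2a_3\le2a(a_1+a_2)$. By (17) and Cauchy–Schwarz,
$$|W(h_{j+1})-W(h_j)|\le\frac{\langle a_1a_2a_3\rangle}{4h}\le\sqrt{2v_jY(h_j)} .\tag{18}$$

If $p=1$, then $Y(h_j)=V(h_j)\le v_j$. Now (15), (16) and (18) give $\omega\le C\mathcal H$.

For $p=2$, observe that $a_3\le\max(a_1,a_2)+a\le(a_1^2+a_2^2)^{1/2}+a$. Taking $L^2$ norms and dividing by $\sqrt{2h}$, we get
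$$\sqrt{Y(h_{j+1})}\le\sqrt{Y(h_j)}+\sqrt{v_j}.$$
By (15), $\sum_{j<M}\sqrt{v_j}\le2\sqrt{M\mathcal H}$. Hence $Y(h_j)\le CM\mathcal H$ for $j<M$. Now (16) and (18) give $\omega\le CM\mathcal H$, as required.

**Part (ii): general $p$.** Let $h=h_j$ and $z_l=z(x+lh)$ for $0\le l\le B$. Put $a_l=|z_l-z_{l-1}|$ and $a=\max_la_l$. Let $\kappa$ be the largest value of $|z_l-z_{l'}|$ over related pairs of arguments, or $0$ if there is no such pair. Then
$$\langle a^2\rangle\le BhY(h),\qquad\langle\kappa^2\rangle\le B^2hv_j .$$

We claim that $|z_B-z_0|\le p(a+\kappa)$. Suppose not. Starting from $l=0$, repeatedly select the first index at which $|z_l-z_0|$ exceeds its last selected value by more than $\kappa$. Each selection raises that value by at most $a+\kappa$, so $p$ selections are possible. Together with $z_0$ they give $p+1$ points whose mutual distances exceed $\kappa$. No two of their arguments are related, a contradiction.

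It follows that $Y(h_{j+1})\le2p^2\big(Y(h_j)+Bv_j\big)$. By (15),
$$Y(h_j)\le4B^2(2p^2)^j\mathcal H .$$
Apply (17) to the triangles $z_0,z_{l-1},z_l$ for $2\le l\le B$, and add. This gives
$$|W(h_{j+1})-W(h_j)|\le\frac{\langle(\sum_la_l)^2\rangle}{Bh}\le B\,Y(h_j).$$
By (16), $\omega\le CB^3(2p^2)^M\mathcal H$. Choose $B=\lceil e^{\sqrt{\log(1/\omega)}}\rceil$. Then $M\le C\sqrt{\log(1/\omega)}$, and the last bound follows. $\square$
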